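# Minimal Estimating Equations for a Folded Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** When its coefficient function lies in a $d$-dimensional spline space, the functional single index model with $J$ covariate curves is a dimension folding model with $J+d-2$ free parameters. Its semiparametric estimating equations multiply functions of the response and the index by functions of the covariates, which we call instruments. We determine how many instruments rule out false roots for every covariate density with finite moments and every continuous link with at most $k$ strictly monotone pieces. Among instruments that are chosen in advance and are smooth on some open set, the exact minimum is

$$N_k=\sum_{j=1}^k\binom{J+j-1}{j}\binom{d+j-1}{j}-\binom{J+d+k-2}{k-1}.$$

For monotone links this is $Jd-1$, the same as without folding. The minimum is attained by permanents of the covariate matrix, and we classify all real analytic instruments that attain it. For U-shaped links, no finite list of smooth equations of this type, fixed in advance, is enough. For bounded data, every approximate solution of a sliced version of the minimal system is consistent.

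*Key words and phrases:* Dimension folding, Estimating equations, Functional data analysis, Identifiability, Multiple roots, Sufficient dimension reduction.

## 1. Introduction

Air pollution studies record several pollutants every day and seek one index that explains a health outcome. For this purpose, Jiang et al. (2020) combined $J$ pollutant curves $\mathbf X(t)$ through the model

$$f\{Y\mid \mathbf X(\cdot)\}=f\Big\{Y,\int_0^1\beta^{\rm T}\mathbf X(t)\alpha(t)\,dt\Big\}, \tag{1.1}$$

where $f$ is unspecified. If $\alpha=\sum_{l=1}^d\gamma_lB_l$ for a spline basis $B_1,\dots,B_d$, the index is $\beta^{\rm T}Z\gamma$, where $Z_{il}=\int_0^1X_i(t)B_l(t)\,dt$. This is a dimension folding model in the sense of Li et al. (2010).

Write $U$ for the index at a candidate parameter value. Following Ma and Zhu (2012, 2013), Jiang et al. estimate the parameters from equations of the form

$$E\big([g(Y,U)-E\{g(Y,U)\mid U\}]\,[a(Z)-E\{a(Z)\mid U\}]\big)=0. \tag{1.2}$$

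We call $g$ the multiplier and the components of $a$ the instruments. The true parameter solves (1.2) whatever the covariate distribution, and $g$ and $a$ are left free provided that they give enough equations. The efficient score uses $J+d-2$ equations, one per free parameter, while the analogue of sliced inverse regression uses $J^2d^2$. We ask how many are enough.

One equation per parameter is too few. Let $J=d=2$. Take independent $Z_{11},Z_{21},Z_{22}\sim N(0,1)$ and $\varepsilon\sim N(0,1/2)$, and put $Z_{12}=\varepsilon-Z_{11}-Z_{22}$. If $\beta=\gamma=(1,1)^{\rm T}$, the true index is $Z_{21}+\varepsilon$. At the candidate $\beta=(0,1)^{\rm T}$, $\gamma=(1,0)^{\rm T}$, we have $U=Z_{21}$, and the efficient score uses the instruments $Z_{11}$ and $Z_{22}$. These are independent of $(Y,U)$, so (1.2) holds for every $g$ and every $f$. This false root gives no weight to the first pollutant, although the true weights are equal.

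Some special cases of the question have been studied. Without shape restrictions, a conditional moment restriction is equivalent to infinitely many unconditional ones (Bierens, 1990), and Domínguez and Lobato (2004) gave examples in which even the optimal instruments admit false roots. If the link is monotone and the coefficient is an unstructured vector, the linear instruments suffice (Balabdaoui et al., 2019; see also Kalai and Sastry, 2009). If the link is linear, the problem concerns rank-one matrices. There, $J+d-1$ generic linear equations isolate a given solution (see Dastidar et al., 2025), while least squares can have spurious solutions under unfavorable designs (Zhang et al., 2019). We know of no earlier sharp lower bound that covers general instruments in (1.2), with or without folding.

For instruments chosen in advance, our findings are as follows. (i) Among instruments smooth on some open set, exactly $N_k$ are needed for links with at most $k$ monotone pieces. (ii) Analytic instruments that attain this number are polynomials up to a common denominator on each level set of $U$. Letting analytic instruments depend on finitely many moments of $Z$ does not lower the number. (iii) If the multipliers are also fixed and smooth, exactly $Jd-1$ equations are needed for monotone links, and no finite number suffices for U-shaped links. (iv) For linear instruments, a positive fraction of $Jd$ is needed even when the covariates are normal with covariance in a fixed small neighborhood of the identity.

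## 2. Methodology

### 2.1 Model and Identifiability

Let $J,d\ge2$, and give $\mathbb R^{J\times d}$ the Frobenius inner product. We assume throughout that $\alpha$ lies in the spline space. Every distribution of $Z$ arises from some distribution of curves, as is seen by expanding $X_i$ in the basis dual to $B_1,\dots,B_d$.

For $k\ge1$, let $\mathcal M_k$ be the set of distributions of $(Y,Z)$ that satisfy the following conditions for some nonzero $\beta$ and $\gamma$.

**(C1)** $Y$ depends on $Z$ only through $U_0=\beta^{\rm T}Z\gamma$, and $E(Y^2)<\infty$. The matrix $Z$ has a Lebesgue density and finite moments of all orders.

**(C2)** The link $\mu(t)=E(Y\mid U_0=t)$ is continuous, and $\mathbb R$ is a union of at most $k$ intervals on each of which $\mu$ is strictly monotone.

Thus $k=1$ gives monotone links, and $k=2$ adds U-shaped and inverted U-shaped links.

Fix a candidate $\theta=bc^{\rm T}$, where $b$ and $c$ are unit vectors. Let $\mathcal H$ be the orthogonal complement of $\theta$, and write

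$$Z=U\theta+R,\qquad \beta\gamma^{\rm T}=\rho\theta+v,\qquad U_0=\rho U+\langle v,R\rangle, \tag{2.3}$$

with $R,v\in\mathcal H$. We write points as $z=(u,r)$ accordingly. The candidate is *false* if $v\neq0$. Let $\mathcal V\subset\mathcal H$ be the cone of all $v$ obtained as $\beta$ and $\gamma$ vary.

Let $a=(a_1,\dots,a_m)^{\rm T}$ be instruments. They may depend on $\theta$, but not on the distribution of the data. We call $\theta$ a *root* if $E\|a(Z)\|^2<\infty$ and (1.2) holds for every square integrable $g$. Equivalently,

$$E\{a(Z)\mid Y,U\}=E\{a(Z)\mid U\}. \tag{2.4}$$

We say that $a$ *excludes* $\theta$ over a class of distributions if $\theta$ is not a false root under any member of the class. A root in this sense solves every equation built from $a$. This includes equations whose multipliers or weights depend on the unknown distribution.

### 2.2 Minimal Instruments

Let $\mathcal P_j$ be the span of the polynomials $r\mapsto\langle v,r\rangle^j$ on $\mathcal H$, for $v\in\mathcal V$. Put $\mathcal P=\mathcal P_0\oplus\cdots\oplus\mathcal P_k$, where $\mathcal P_0$ consists of the constants.

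**Proposition 1.** *Rotate the rows and columns so that $b$ and $c$ are the first coordinate vectors, and hence $R_{11}=0$. Choose a multiset of $j$ rows and a multiset of $j$ columns of $R$, and form the permanent of the resulting $j\times j$ matrix. The permanents that are not identically zero form a basis of $\mathcal P_j$. Moreover, $\dim\mathcal P=1+N_k$, where*

$$N_k=\sum_{j=1}^k\binom{J+j-1}{j}\binom{d+j-1}{j}-\binom{J+d+k-2}{k-1}. \tag{2.5}$$

Let $a^*(Z)$ be the vector of these $N_k$ permanents of orders $1,\dots,k$. Those of order one are the entries $R_{il}$, and those of order two are $R_{il}R_{i'l'}+R_{il'}R_{i'l}$.

**Theorem 1.** *(i) The $N_k$ instruments $a^*$ exclude $\theta$ over $\mathcal M_k$.*

*(ii) Suppose that $m<N_k$ and that $a$ is infinitely differentiable on some nonempty open set $\Omega$. Then $\theta$ is a false root under a distribution in $\mathcal M_k$ for which $Y$ is binary and $Z$ has compact support in $\Omega$.*

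The smoothness condition allows polynomials, splines, kernels and indicators of slices. The proof uses the form of $\mathcal V$ only to compute $\dim\mathcal P$. It therefore also applies to the ordinary single index model with $p\ge2$ covariates, where the minimum is $\binom{p+k-1}{k}-1$. Taking $p=Jd$ shows that folding saves no instruments when $k=1$. For fixed $k$, it saves a factor that tends to $k!$ as $J,d\to\infty$.

We next describe all minimal systems, and show that the failure of smaller systems is not confined to special parameter values. Let $\mathcal A_u$ be the span of the functions $1,a_1(u,\cdot),\dots,a_m(u,\cdot)$ on $\mathcal H$.

**Theorem 2.** *Suppose that $a$ is real analytic on $\mathbb R^{J\times d}$ and $m\le N_k$. Then exactly one of the following holds.*

*(a) We have $m=N_k$, and for every $u$ outside a discrete set there is a polynomial $p_u\in\mathcal P$ without zeros such that $\mathcal A_u=\{p/p_u:p\in\mathcal P\}$. In this case $a$ excludes $\theta$ over $\mathcal M_k$.*

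*(b) For Lebesgue almost every $(\beta,\gamma,t_1,\dots,t_k)$, there is an almost everywhere positive density of $Z$, with finite moments, under which $\theta$ is a false root in the binary regression*

$$\operatorname{logit}\Pr(Y=1\mid Z)=\prod_{i=1}^k(\beta^{\rm T}Z\gamma-t_i). \tag{2.6}$$

When $k=1$, the polynomial $p_u$ must be constant. The full set of linear instruments is then the only minimal analytic choice, up to linear combinations whose coefficients depend on $U$.

Dimension reduction methods usually standardize the covariates, so their instruments depend on the mean and covariance of $Z$. This does not lower the count.

**Corollary 1.** *Let the instruments depend on the distribution of $Z$ through its moments up to some finite order, and be real analytic in $z$ for each value of these moments. If $m<N_k$, then $\theta$ is a false root under some distribution in $\mathcal M_k$.*

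### 2.3 Fixed Sets of Equations

So far all multipliers have been available. We now count equations. A *fixed equation* sets to zero a finite sum of terms of the form (1.2), with scalar $g$ and $a$ that do not depend on the distribution. A finite list of fixed equations is *smooth* if all the functions $g(0,u)$, $g(1,u)$ and $a(z)$ in it are infinitely differentiable on a common nonempty open set of $z=(u,r)$.

**Theorem 3.** *(i) Under a distribution in $\mathcal M_1$, no false candidate solves the $Jd-1$ equations*

$$E[\{Y-E(Y\mid U)\}\{R-E(R\mid U)\}]=0. \tag{2.7}$$

*For every smooth list of fewer than $Jd-1$ fixed equations, there is a distribution in $\mathcal M_1$ under which $\theta$ is false and solves the list.*

*(ii) For every finite smooth list of fixed equations and every $(\beta,\gamma)$ for which $\theta$ is false, there is a distribution in $\mathcal M_2$ with these true parameters under which $\theta$ solves the list.*

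Thus U-shaped links need only finitely many instruments, but the multipliers cannot also be confined to a fixed finite smooth list.

### 2.4 Asymptotic Results

A growing number of slices supplies the multipliers. Suppose that $\|Z\|\le1$ and $0\le Y\le1$, and scale $\theta_0=\beta\gamma^{\rm T}$ to have norm one. Divide $[-1,1]$ into $K$ equal intervals $I_1,\dots,I_K$. Given $n$ independent copies of $(Y,Z)$, let $\bar Y_s$ be the mean response among those with $\langle\theta,Z_i\rangle\in I_s$, with $\bar Y_s=0$ for an empty slice. Define

$$T_n(\theta)=\sum_{s=1}^K\Big\|\frac1n\sum_{i:\,\langle\theta,Z_i\rangle\in I_s}(Y_i-\bar Y_s)\,a^*(Z_i)\Big\|,$$

where $a^*$ is formed at $\theta$.

**Theorem 4.** *Assume (C1), (C2) and the bounds above. If $K\to\infty$ and $K/\sqrt n\to0$, then $T_n(\theta_0)=o_p(1)$. Moreover, every sequence of candidates $\hat\theta$ with $T_n(\hat\theta)=o_p(1)$ satisfies $\min_\pm\|\hat\theta\pm\theta_0\|=o_p(1)$.*

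The theorem requires no starting value, no assumption that the root is unique, and no differentiability of the link or the covariate density. All proofs are given in the Supplementary Materials below.

## 3. Relation to existing semiparametric estimators

### 3.1 The relation with the efficient score

Up to multiples of $U$, the instruments of the efficient and locally efficient scores of Jiang et al. (2020) span the same space as the entries of $Zc$ and $Z^{\rm T}b$. In the coordinates of Proposition 1, these are the first row and column of $R$. Since $J+d-2<N_1$, case (b) of Theorem 2 applies. Hence the uniqueness of the population root is a real restriction on the covariates, even in logistic regression. This does not affect local results about a root that is already known to be consistent.

The restriction remains for normal covariates, which satisfy the linearity and constant variance conditions. For $0\le\delta<1$, let $\mathcal G_\delta$ consist of the distributions in $\mathcal M_1$ for which $Z$ is normal and all eigenvalues of its covariance lie in $[1-\delta,1+\delta]$. Any set of linear instruments is equivalent to $\Pi R$, where $\Pi$ is the orthogonal projection onto a subspace of $\mathcal H$.

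**Theorem 5.** *Fix $(\beta,\gamma)$ with $v\ne0$. The candidate $\theta$ is a root for the instruments $\Pi R$ under some member of $\mathcal G_\delta$ with these true parameters if and only if $\|\Pi v\|\le\delta\|v\|$. The least number $m_\delta$ of linear instruments, chosen in advance, that exclude $\theta$ over $\mathcal G_\delta$ satisfies*

$$m_\delta>\delta^2(Jd-1),\qquad \frac{m_\delta}{Jd}\to\delta^2\quad\text{as }\min(J,d)\to\infty .$$

For the efficient score, $v-\Pi v=(I-bb^{\rm T})\beta\gamma^{\rm T}(I-cc^{\rm T})$. Therefore every candidate whose two factors both have the wrong direction is a root under some normal distribution.

### 3.2 The relation with inverse regression

The semiparametric analogue of sliced inverse regression (Li, 1991) uses all entries of $Z$ as instruments. By Theorem 1, these are exactly enough for monotone links when all multipliers are used. Omitting two or more entries admits false roots.

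The analogues of the sliced average variance estimator (Cook and Weisberg, 1991) and directional regression (Li and Wang, 2007) use linear and quadratic instruments, with coefficients that depend on $U$. With all multipliers, these are enough for U-shaped links. For large $J$ and $d$, about half of the quadratic instruments can be discarded, because the $2\times2$ permanents suffice without the $2\times2$ determinants.

## 4. Application

The pollution analysis of Jiang et al. (2020) uses four pollutants and cubic splines with three internal knots. Table 1 gives the counts for $J=4$ and $d=7$. Centering each curve over the year removes one basis direction, and (2.5) then applies with $d=6$.

Table 1: Numbers of instruments for $J=4$ and $d=7$.

| Monotone pieces $k$ | Efficient score | Minimum with folding | Minimum without folding |
|---|---|---|---|
| 1 | 9 | 27 | 27 |
| 2 | 9 | 297 | 405 |
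| 3 | 9 | 1922 | 4059 |

We have not reanalyzed the data, and these counts do not show that the published estimate is a false root. They do give a check. For a monotone link, a population root of the nine equations with $g=Y$ is the true value if and only if it also solves the other eighteen equations in (2.7).

## 5. Discussion

Folding reduces the number of parameters from $Jd-1$ to $J+d-2$. The number of instruments is governed instead by the span of the powers of all possible indices, and at degree one this span is unchanged by folding.

The lower bounds are worst-case statements over covariate distributions. They do not cover instruments that depend on the whole covariate density, such as those of average derivative estimation (Härdle and Stoker, 1989), or instruments that are nowhere smooth. We have also kept the spline space fixed, and Theorem 4 gives consistency without a rate.

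## Supplementary Materials

### S1. Proof of Proposition 1

For $r\in\mathcal H$ we have $\langle v,r\rangle=\beta^{\rm T}r\gamma$. In multi-index notation,

$$(\beta^{\rm T}r\gamma)^j=j!\sum_{|\sigma|=|\tau|=j}\beta^\sigma\gamma^\tau\sum_M\frac{r^M}{M!},$$

where $M$ ranges over nonnegative integer matrices with row sums $\sigma$, column sums $\tau$ and $M_{11}=0$. The inner sums therefore span $\mathcal P_j$. Each equals the permanent with row multiplicities $\sigma$ and column multiplicities $\tau$, divided by $\sigma!\tau!$. Different pairs $(\sigma,\tau)$ involve disjoint sets of monomials, so the nonzero sums are linearly independent.

A sum is nonzero exactly when the $\sigma_1$ copies of the first row can be matched to copies of other columns, that is, when $\sigma_1+\tau_1\le j$. The pairs that violate this correspond one-to-one to the vectors $(\sigma_2,\dots,\sigma_J,\tau_2,\dots,\tau_d)$ with total at most $j-1$. Hence

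$$\dim\mathcal P_j=\binom{J+j-1}{j}\binom{d+j-1}{j}-\binom{J+d+j-3}{j-1}.$$

Summing over $j=1,\dots,k$ gives (2.5). ∎

### S2. Two lemmas

The first lemma is the main step. It implies a lower bound on the dimension needed to represent a family of sign patterns, a problem studied for general features by Forster (2002). The filtration by order of vanishing in its proof is a standard device of projective differential geometry (Griffiths and Harris, 1979).

**Lemma S1.** *Let $B$ be an open ball in $\mathcal H$, or $\mathcal H$ itself. Let $\mathcal A$ be a finite-dimensional space of $C^\infty$ functions on $B$, no nonzero member of which vanishes on a nonempty open set. Assume that*

$(*)$ *for every nonzero $v\in\mathcal V$ and all distinct $s_1,\dots,s_k\in\{\langle v,r\rangle:r\in B\}$, some nonzero member of $\mathcal A$ vanishes on $\{r\in B:\langle v,r\rangle\in\{s_1,\dots,s_k\}\}$.*

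*Then $\dim\mathcal A\ge\dim\mathcal P$. If equality holds and $B=\mathcal H$, then $\mathcal A=w\mathcal P$ for some $w\in\mathcal A$.*

*Proof. Step 1: vanishing along one hyperplane.* Fix a unit vector $v\in\mathcal V$, and let $\partial_v$ be the derivative in that direction. For $s$ in the range of $\langle v,\cdot\rangle$ on $B$, define

$$\mathcal E_j(s)=\{h\in\mathcal A:\ \partial_v^ih=0\text{ on }B\cap\{\langle v,r\rangle=s\}\text{ for }0\le i<j\}.$$

Let $s_1,\dots,s_k\to s$ in $(*)$. Normalize the resulting functions in any norm on $\mathcal A$ and pass to a convergent subsequence. Convergence in $\mathcal A$ implies locally uniform convergence of all derivatives. Rolle's theorem on segments parallel to $v$ shows that the limit lies in $\mathcal E_k(s)$. Thus $\mathcal E_k(s)\ne\{0\}$ for every $s$.

The space $\mathcal E_j(s)$ is the common kernel of the functionals $h\mapsto\partial_v^ih(y+sv)$, where $i<j$, $y\perp v$ and $y+sv\in B$. At a given $s$, finitely many independent ones define it. They vary smoothly and stay independent nearby. Hence $\dim\mathcal E_j(s)$ is upper semicontinuous, and there is an interval on which $\mathcal E_0,\dots,\mathcal E_{k+1}$ have constant dimensions and smoothly varying bases. We work on this interval.

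Let $h_s\in\mathcal E_{j+1}(s)$ vary smoothly, and let $\dot h_s$ be its derivative in $s$. Differentiating the identities $\partial_v^ih_s(y+sv)=0$ for $i\le j$ gives

$$\dot h_s\in\mathcal E_j(s),\qquad \partial_v^j\dot h_s=-\partial_v^{j+1}h_s\quad\text{on }B\cap\{\langle v,r\rangle=s\}. \tag{S.1}$$

Suppose that $\mathcal E_k=\mathcal E_{k+1}$ on the interval. By (S.1), the derivatives of a basis of $\mathcal E_k(s)$ lie in $\mathcal E_k(s)$, so this space does not depend on $s$. Its members then vanish on an open slab of $B$, contrary to $\mathcal E_k(s)\neq\{0\}$.

There is therefore a smooth family $h_s\in\mathcal E_k(s)$ and a nonempty open set of points $r_0$ such that $\partial_v^kh_s(r_0)\ne0$ at $s=\langle v,r_0\rangle$. Differentiate this family $k-j$ times in $s$ and apply (S.1) and Taylor's theorem. For each such $r_0$ and each $j=0,\dots,k$, we find that $\mathcal A$ contains a function of the form

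$$\langle v,r-r_0\rangle^j+O(\|r-r_0\|^{j+1}). \tag{S.2}$$

The hypotheses pass to the restriction of $\mathcal A$ to any smaller ball. Hence (S.2) holds for all $r_0$ in a dense open subset of $B$.

*Step 2: the dimension.* Choose finitely many unit vectors $v\in\mathcal V$ whose $j$th powers span $\mathcal P_j$ for every $j\le k$. Let $G$ be a dense open set on which (S.2) holds for all of them, and fix $r_0\in G$. Let $\mathcal F_j$ consist of the members of $\mathcal A$ that are $O(\|r-r_0\|^j)$. The map that sends a member of $\mathcal F_j$ to its Taylor term of degree $j$ has kernel $\mathcal F_{j+1}$. By (S.2), its image contains $\mathcal P_j$. Thus

$$\dim\mathcal A\ge\dim\mathcal F_{k+1}+\sum_{j=0}^k\dim\mathcal P_j\ge\dim\mathcal P .$$

*Step 3: the case of equality.* Let $B=\mathcal H$ and $\dim\mathcal A=\dim\mathcal P$. Then $\mathcal F_{k+1}=\{0\}$, and the Taylor map is an isomorphism from $\mathcal F_k$ to $\mathcal P_k$. For every $v\in\mathcal V$, let $F(v,\cdot)\in\mathcal F_k$ have Taylor term $\langle v,r-r_0\rangle^k$. For fixed $r$, $F(v,r)$ is given by a form of degree $k$ in $v$.

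For a unit $v$, the nonzero space $\mathcal E_k(\langle v,r_0\rangle)$ lies in $\mathcal F_k$, and the Taylor terms of its members are multiples of $\langle v,r-r_0\rangle^k$. It is therefore spanned by $F(v,\cdot)$. As $v$ ranges over unit vectors, $F(v,\cdot)$ stays in a bounded subset of $\mathcal A$. Taylor's theorem in the direction $v$ now gives

$$|F(v,r)|\le C(r)\,|\langle v,r-r_0\rangle|^k,$$

and by homogeneity this holds for all $v\in\mathcal V$.

A form of degree $k$ that is dominated by $|\ell|^k$, for a nonzero linear form $\ell$, is a multiple of $\ell^k$: it is bounded, and hence constant, on $\{\ell=1\}$. Now $v$ is bilinear in $(\beta,\gamma)$, and $\langle v,r-r_0\rangle=\beta^{\rm T}(r-r_0)\gamma$. For $r\ne r_0$, the rational function $F(v,r)/\langle v,r-r_0\rangle^k$ therefore depends on neither $\beta$ nor $\gamma$. So there is a function $w_{r_0}$ with

$$F(v,r)=w_{r_0}(r)\langle v,r-r_0\rangle^k\qquad(v\in\mathcal V).$$

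Let $r_1\in G$ be another point. The cone $\mathcal V$ contains a subspace of dimension $J\ge2$, obtained by fixing $\gamma\perp c$. It therefore contains a unit $v$ orthogonal to $r_1-r_0$. Both $w_{r_0}\langle v,r-r_0\rangle^k$ and $w_{r_1}\langle v,r-r_0\rangle^k$ span $\mathcal E_k(\langle v,r_0\rangle)$. Hence $w_{r_1}$ is a nonzero multiple of $w=w_{r_0}$ almost everywhere.

The polynomials $\langle v,r-r_1\rangle^k$, for $v\in\mathcal V$ and $r_1\in G$, span $\mathcal P$. Thus each $wp$ with $p\in\mathcal P$ agrees almost everywhere with a member of $\mathcal A$. Taking $p=1$, we may assume that $w\in\mathcal A$, and continuity gives $w\mathcal P\subset\mathcal A$. Since $w$ is nonzero on an open set, the two spaces have the same dimension. ∎

The second lemma constructs the covariate distribution by the familiar duality between moment constraints and tilting (compare Csiszár, 1975). Write $\bar a=(1,a^{\rm T})^{\rm T}$ and $\operatorname{expit}(x)=e^x/(1+e^x)$.

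**Lemma S2.** *Let $I$ be an open interval, let $B$ be as in Lemma S1, and let $a$ be continuous on $I\times B$. Let $q>0$ be a measurable weight on $I\times B$ under which $\|a\|^2$ and all polynomials are integrable. Fix $(\beta,\gamma)$ with $v\ne0$. Let $\mu:\mathbb R\to(0,1)$ be continuous, and suppose that $\mu-\kappa$ has exactly the zeros $t_1,\dots,t_k$ and changes sign at each.*

*Assume that, for almost every $u\in I$, no nonzero member of $\mathcal A_u|_B$ vanishes on*

$$\{r\in B:\rho u+\langle v,r\rangle\in\{t_1,\dots,t_k\}\}. \tag{S.3}$$

*Put $\phi(u,r)=\{\mu(\rho u+\langle v,r\rangle)-\kappa\}\bar a(u,r)$. Then there is a measurable $\lambda(u)$ such that $\theta$ is a root when $Z$ has density proportional to $q\operatorname{expit}\{\lambda(u)^{\rm T}\phi\}$ and $Y$ is Bernoulli with mean $\mu(U_0)$.*

*Proof.* For almost every $u$, the function

$$\Lambda_u(\lambda)=\int_B\log\{1+e^{\lambda^{\rm T}\phi(u,r)}\}\,q(u,r)\,dr$$

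is finite, convex and differentiable. It is invariant under shifts by $\mathcal N_u=\{\lambda:\lambda^{\rm T}\bar a(u,\cdot)=0\text{ on }B\}$ and strictly convex on $\mathcal N_u^\perp$.

If $\lambda^{\rm T}\phi(u,\cdot)\le0$ throughout $B$, then continuity and the sign changes of $\mu-\kappa$ force $\lambda^{\rm T}\bar a$ to vanish on (S.3). This implies $\lambda\in\mathcal N_u$. By compactness of the unit sphere, there is $C_u>0$ such that

$$\Lambda_u(\lambda)\ge\int_B(\lambda^{\rm T}\phi)_+\,q\,dr\ge C_u\|\lambda\|\qquad(\lambda\in\mathcal N_u^\perp). \tag{S.4}$$

So $\Lambda_u$ has a unique minimizer $\lambda(u)$ in $\mathcal N_u^\perp$. It is measurable in $u$, being the limit as $j\to\infty$ of the unique minimizers of $\Lambda_u(\lambda)+\|\lambda\|^2/j$.

The gradient vanishes at $\lambda(u)$, which gives $\int_B\phi\operatorname{expit}\{\lambda(u)^{\rm T}\phi\}q\,dr=0$. Under the stated distribution, this says that $E\{(Y-\kappa)\bar a\mid U\}=0$. Hence $E(Y\mid U)=\kappa$ and $\operatorname{cov}(Y,a\mid U)=0$. For binary $Y$, this is (2.4). ∎

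### S3. Proof of Theorem 1

*Part (i).* We use the sign-matching argument for Chebyshev systems (Karlin and Studden, 1966). Suppose that $\theta$ is a false root, and put $\kappa(u)=E(Y\mid U=u)$. By (2.4), for almost every $u$,

$$E[\{\mu(U_0)-\kappa(u)\}h(R)\mid U=u]=0\qquad\text{for all }h\in\mathcal A_u. \tag{S.5}$$

For $a^*$ we have $\mathcal A_u=\mathcal P$.

By (C2), $\mu-\kappa(u)$ has at most $k$ zeros. Let $\pi(t)=\pm\prod_i(t-t_i)$, where the product runs over the zeros at which the sign changes. Choose the sign so that $\{\mu(t)-\kappa(u)\}\pi(t)>0$ outside a finite set. The function $h(r)=\pi(\rho u+\langle v,r\rangle)$ belongs to $\mathcal P$. Since $v\ne0$, the conditional distribution of $U_0$ given $U=u$ has a density. The left side of (S.5) is therefore positive, a contradiction.

*Part (ii).* Consider the products $I\times B$ of a bounded open interval and an open ball whose closure lies in $\Omega$. Choose one that minimizes

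$$n^*=\max_{u\in I}\dim(\mathcal A_u|_B).$$

For each ball $B'\subset B$, the set of $u\in I$ with $\dim(\mathcal A_u|_{B'})=n^*$ is open by continuity and dense by minimality. By Baire's theorem, some $u^*$ lies in all these sets as $B'$ ranges over a countable base. Then no nonzero member of $\mathcal A_{u^*}|_B$ vanishes on a nonempty open set.

Since $n^*\le m+1<\dim\mathcal P$, Lemma S1 shows that $(*)$ fails for this space, say at $v^*$ and $s_1,\dots,s_k$. Hence there are points $r_1,\dots,r_{n^*}\in B$, with $\langle v^*,r_l\rangle=s_{i(l)}$, such that the matrix with columns $\bar a(u^*,r_l)$ has a nonzero minor of order $n^*$.

For general $(u,\beta,\gamma,t)$ with $v\ne0$ and $t=(t_1,\dots,t_k)$, put

$$\tilde r_l=r_l+\{t_{i(l)}-\rho u-\langle v,r_l\rangle\}\,v/\|v\|^2. \tag{S.6}$$

Let $\Delta(u,\beta,\gamma,t)$ be the same minor of the matrix with columns $\bar a(u,\tilde r_l)$. Suppose that $u\in I$, that all $\tilde r_l$ lie in $B$, and that $\Delta\ne0$. Then evaluation at these points is injective on $\mathcal A_u|_B$, because this space has dimension at most $n^*$. The points lie in (S.3), so no nonzero member vanishes on (S.3).

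Choose $(\beta,\gamma)$ with $v=v^*$, and put $t_i=\rho u^*+s_i$. At $u=u^*$ we have $\tilde r_l=r_l$, so the preceding conditions hold on an interval around $u^*$. Apply Lemma S2 on that interval with $q=1$, $\kappa=1/2$ and the link in (2.6). This link has $k$ strictly monotone pieces, so the resulting distribution is in $\mathcal M_k$. ∎

### S4. Proof of Theorem 2

In case (a), the proof of Theorem 1(i) applies with $h(r)=\pi(\rho u+\langle v,r\rangle)/p_u(r)$, since $p_u$ has constant sign. Thus $a$ excludes $\theta$, and (a) and (b) cannot both hold.

Take $B=\mathcal H$ and $n^*=\max_u\dim\mathcal A_u$. By analyticity, the maximum is attained for all $u$ outside a discrete set, and no nonzero member of $\mathcal A_u$ vanishes on a nonempty open set.

Suppose first that $(*)$ holds for every $u$ attaining the maximum. Lemma S1 gives $1+N_k\le n^*\le1+m$. Hence $m=N_k$ and $\mathcal A_u=w_u\mathcal P$ for these $u$. As $1\in\mathcal A_u$, we have $w_up_u=1$ for some $p_u\in\mathcal P$. This is (a).

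Otherwise $(*)$ fails at some such $u^*$, and we construct $\Delta$ as in S3. It is analytic and not identically zero on the open set where $v\ne0$. The pairs $(\beta,\gamma)$ with $v=0$ form three linear subspaces, of codimensions $J$, $d$ and $J+d-2$. Each codimension is at least two, so the open set is connected, and $\Delta\ne0$ almost everywhere.

By Fubini's theorem, for almost every $(\beta,\gamma,t)$ we have $\Delta\ne0$ for almost every $u$. Apply Lemma S2 with $I=\mathbb R$, $\kappa=1/2$, the link in (2.6), and $q(z)=e^{-\|z\|^2}/\{1+\|a(z)\|^2\}$. This gives (b). ∎

### S5. Proof of Corollary 1

Fix the moments at their standard normal values, which fixes $a$. We construct a distribution with these moments under which $\theta$ is a false root.

Let $\chi(z)$ list the nonconstant monomials up to the given order. No nonzero nonnegative polynomial has normal mean zero. Hence the normal mean of $\chi$ is interior to the convex hull of the range of $\chi$. It is then interior to the convex hull of finitely many vectors $\chi(z_1),\dots,\chi(z_L)$, and this remains true when these vectors are slightly perturbed. Write $z_l=(u_l,x_l)$.

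Since $m<N_k$, S4 supplies $\Delta$ and a pair $(\beta,\gamma)$ with $v\ne0$ such that $\Delta\ne0$ on a dense open set of $(u,t)$. Perturb and relabel the $z_l$ so that the $u_l$ are distinct and $t_{l1}=\beta^{\rm T}z_l\gamma$ strictly increases with $l$. For $i=2,\dots,k$, choose numbers $t_{li}$ to the right of all the $t_{l',i-1}$. Take them strictly decreasing in $l$ for even $i$ and strictly increasing for odd $i$. The map $z\mapsto(u,\beta^{\rm T}z\gamma)$ is open, so a further small perturbation ensures that

$$\Delta(u_l,\beta,\gamma,t_{l1},\dots,t_{lk})\ne0\qquad(l=1,\dots,L).$$

Choose $0<\kappa_1<\dots<\kappa_L<1$. Let $\mu:\mathbb R\to(0,1)$ be a continuous link with $k$ strictly monotone pieces, the $i$th of which crosses each level $\kappa_l$ at $t_{li}$.

Fix $l$. Take a ball $B$ that contains $x_l$ and the points (S.6) at $u_l$. On a short interval $I_l$ around $u_l$, Lemma S2 applies with $\kappa=\kappa_l$. Let $x_l(u)$ be the projection of $x_l$ onto $\{r:\rho u+\langle v,r\rangle=t_{l1}\}$. Use the weight $q=\epsilon q_0+q_\eta$, where $q_0(u,\cdot)$ is the uniform density on $B$ and $q_\eta(u,\cdot)$ is the uniform density on the ball of radius $\eta$ about $x_l(u)$.

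We have $\Lambda_u(0)=(1+\epsilon)\log2$, and (S.4) holds with a constant obtained from $\epsilon q_0$ alone. Hence $\lambda(u)$ stays bounded as $\eta\to0$, for each $u$. Since $\phi$ vanishes at $x_l(u)$, the tilt tends to $1/2$ on the small ball. By dominated convergence, the tilted mass of $q_\eta$ tends to $|I_l|/2$, while that of $\epsilon q_0$ is at most $\epsilon|I_l|$.

Choosing $I_l$ and $\epsilon$ small, and then $\eta$ small, we obtain a distribution $Q_l$ under which $\theta$ is a root and $E\chi(Z)$ is arbitrarily close to $\chi(z_l)$. Take the intervals $I_l$ disjoint. Some mixture of the $Q_l$ then has exactly the normal moments. Since $U$ determines the mixture component, (2.4) still holds. ∎

### S6. Proof of Theorem 3

For binary $Y$ we have $g(Y,U)=g(0,U)+Y\{g(1,U)-g(0,U)\}$. A smooth list of $m$ fixed equations therefore reduces to

$$\Psi=E\operatorname{cov}\{Y,\psi(Z)\mid U\}=0,$$

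where $\psi$ takes values in $\mathbb R^m$ and is smooth on the given open set $\Omega$.

*Part (i).* The inner product of the left side of (2.7) with $v$ is $E\operatorname{cov}\{\mu(U_0),U_0\mid U\}$. This is nonzero when $v\ne0$ and $\mu$ is strictly monotone, as in Balabdaoui et al. (2019). If $m<Jd-1=N_1$, apply Theorem 1(ii) to $\psi$.

*Part (ii).* For a product $I\times B$ with compact closure in $\Omega$, let $\mathcal S$ be the span of the vectors $\psi(u,r)-\psi(u,r')$, for $u\in I$ and $r,r'\in B$. Choose the product to minimize $L=\dim\mathcal S$. Every smaller product then gives the same space $\mathcal S$. A conditional covariance is half the mean product of differences between two conditionally independent copies. Hence $\Psi\in\mathcal S$ for every distribution supported in $I\times B$. If $L=0$, any such distribution in $\mathcal M_2$ with binary $Y$ will do, so assume $L\ge1$.

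Place small balls $B_{-L},\dots,B_{-1},B_1,\dots,B_L$ inside $B$ along the direction $v$. Shrink $I$ so that the ranges of $U_0$ on the sets $I\times B_l$ are disjoint and increase with $l$. For each $l\ge1$, the vectors $\psi(u,r)-\psi(u,r')$ with $r\in B_l$ and $r'\in B_{-l}$ span $\mathcal S$, because their differences include the generators for $I\times B_l$. We can therefore choose successively one such vector

$$e_l=\psi(u_l,r_l)-\psi(u_l,r_l')$$

for each $l$, so that $e_1,\dots,e_L$ is a basis of $\mathcal S$.

The values of $U_0$ at these points satisfy $t_L'<\dots<t_1'<t_1<\dots<t_L$. Choose a continuous link $\mu:\mathbb R\to(0,1)$ that strictly decreases to a minimum in $(t_1',t_1)$, strictly increases afterwards, and has $\mu(t_l)=\mu(t_l')$ for all $l$.

Replacing $r_l$ by $r_l\pm\epsilon v$ gives $2L$ pairs of points, at which the difference in $\mu$ has sign $\pm$. Move the common $u$-coordinate of each pair slightly, so that these $2L$ coordinates are distinct and the signs are kept. Under the uniform distribution on one pair, $\Psi$ is one quarter of the difference in $\mu$ times the difference in $\psi$. It is thus a positive multiple of a vector arbitrarily close to $\pm e_l$.

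By continuity, the same holds after adding independent noise that is uniform on a small enough ball. This gives distributions $Q_l^\pm$ with densities in $I\times B$ and disjoint ranges of $U$. The origin lies in the convex hull of any $2L$ vectors of $\mathcal S$ that are close enough to $\pm e_1,\dots,\pm e_L$. It therefore lies in the convex hull of the vectors $\Psi(Q_l^\pm)$. Because the ranges of $U$ are disjoint, $\Psi$ is linear in the mixture weights. Some mixture thus has $\Psi=0$. ∎

### S7. Proof of Theorem 4

Below, constants do not depend on $n$ or $\theta$. Let $P_n$ denote the sample mean. Consider the functions

$$1\{\langle\theta,z\rangle\in I\}\,(y-\kappa)\,p(z),$$

where $I$ is an interval, $0\le\kappa\le1$, and $p$ is a polynomial of degree at most $k$ bounded by one on the unit ball. Slabs form a Vapnik–Chervonenkis class. The factors $(y-\kappa)p(z)$ are bounded linear combinations of finitely many fixed bounded functions. Hence the supremum $D_n$ of $|(P_n-E)h|$ over these functions $h$ is $O_p(n^{-1/2})$.

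Let $u_s$ be the midpoint of $I_s$, write $1_s=1\{U\in I_s\}$, and let $\omega$ be the modulus of continuity of $\mu$ on $[-1,1]$. At $\theta_0$, let $\kappa_s$ be $\mu(u_s)$ truncated to $[0,1]$. The $s$th term of $T_n(\theta_0)$ is at most

$$\|P_n\{1_s(Y-\kappa_s)a^*\}\|+C|P_n\{1_s(Y-\kappa_s)\}|.$$

Summing gives $T_n(\theta_0)\le C\{\omega(1/K)+KD_n\}=o_p(1)$.

Now fix $\epsilon>0$ and consider candidates with $\|v\|\ge\epsilon$. For $\kappa\in[0,1]$, let $\pi_\kappa$ be the polynomial of S3, formed from the sign changes of $\mu-\kappa$ in $(-1,1)$. Then

$$G(\kappa,t)=\{\mu(t)-\kappa\}\pi_\kappa(t)\ge0\qquad(-1\le t\le1).$$

The polynomial $p_s(r)=\pi_{\bar Y_s}(\rho u_s+\langle v,r\rangle)$ lies in $\mathcal P$ and is bounded by $3^k$ on the unit ball. Its coefficients in the basis $(1,a^*)$ are therefore bounded. On the $s$th slice, it differs from $\pi_{\bar Y_s}(U_0)$ by at most $C/K$. Since $P_n\{1_s(Y-\bar Y_s)\}=0$,

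$$CT_n(\theta)\ge\sum_sP_n\{1_s(Y-\bar Y_s)p_s(R)\}\ge E\,G\{\kappa(U),U_0\}-C/K-CKD_n .$$

Here $\kappa(\cdot)$ equals $\bar Y_s$ on $I_s$ and is held fixed in the expectation.

If $G(\kappa,t)\le\eta<1$, then either $|\mu(t)-\kappa|\le\eta^{1/2}$, or $t$ is within $\eta^{1/(2k)}$ of a zero of $\pi_\kappa$. The inverse of $\mu$ on each monotone piece of $[-1,1]$ is uniformly continuous. So the length of $\{t\in[-1,1]:G(\kappa,t)\le\eta\}$ tends to zero with $\eta$, uniformly in $\kappa$.

Integrate first in the direction $v$, along which $U$ is constant. The subset of the unit ball where $G\{\kappa(U),U_0\}\le\eta$ then has volume tending to zero, uniformly in $\kappa(\cdot)$ and in candidates with $\|v\|\ge\epsilon$. As $Z$ has a density, some $\eta>0$ makes all these sets have probability at most $1/2$. Therefore

$$C\inf_{\|v\|\ge\epsilon}T_n(\theta)\ge\eta/2-o_p(1).$$

Since $\|v\|^2=1-\langle\theta,\theta_0\rangle^2$, the result follows. ∎

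### S8. Proof of Theorem 5

Let $S$ be the conditional covariance of $R$ given $U$. Its inverse is the compression to $\mathcal H$ of the inverse covariance of $Z$, so its eigenvalues lie in $[1-\delta,1+\delta]$. Every such $S$ occurs, by taking $U$ standard normal and independent of $R$.

If $\Pi Sv=0$, then $\Pi R$ is independent of $U_0$ given $U$, and (2.4) holds. If $\Pi Sv\ne0$, then normal regression and strict monotonicity give

$$\operatorname{cov}(Y,\Pi R\mid U)=\frac{\operatorname{cov}\{\mu(U_0),U_0\mid U\}}{\langle v,Sv\rangle}\,\Pi Sv\ne0 .$$

So $\theta$ is a root exactly when $\Pi Sv=0$.

Write $S=I+A$, where $A$ is symmetric with operator norm at most $\delta$. Then $\Pi Sv=0$ implies $\|\Pi v\|=\|\Pi Av\|\le\delta\|v\|$. Conversely, suppose this inequality holds. A reflection multiplied by $\|\Pi v\|/\|v\|$ gives an admissible $A$ with $Av=-\Pi v$, and then $\Pi Sv=0$. This proves the criterion.

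It follows that $m_\delta$ is the least rank of a projection with $\|\Pi v\|>\delta$ for all unit $v\in\mathcal V$. Put $D=Jd-1$. In the coordinates of Proposition 1, $\mathcal V$ contains the orthonormal basis of $\mathcal H$ formed by the matrix units. Summing $\|\Pi v\|^2$ over this basis gives $m_\delta>\delta^2D$.

For the upper bound, fix $0<\epsilon<(1-\delta)/4$. Members of $\mathcal V$ have rank at most two. By Lemma 3.1 of Candès and Plan (2011), the matrices of norm one and rank at most two have an $\epsilon$-net of size at most $(9/\epsilon)^{2(J+d+1)}$. Hence the unit vectors of $\mathcal V$ contain a $2\epsilon$-net of no greater size.

Let $\Pi$ project onto a uniformly random subspace of $\mathcal H$ of dimension $\lceil(\delta+4\epsilon)^2D\rceil$. By concentration on the sphere, a fixed unit $v$ has $\|\Pi v\|\le\delta+2\epsilon$ with probability at most $C_1e^{-C_2\epsilon^2D}$, for absolute constants $C_1,C_2>0$. As $\min(J,d)\to\infty$ we have $D/(J+d)\to\infty$. The union bound then yields a projection with $\|\Pi v\|>\delta+2\epsilon$ on the net, and hence $\|\Pi v\|>\delta$ for all unit $v\in\mathcal V$. Letting $\epsilon\to0$ completes the proof. ∎
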